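# LIMITS OF FINITE ELEMENT SOLUTIONS OF A TOTAL VARIATION REGULARIZED PROBLEM WITH TWO DISCONTINUOUS OBSTACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of conforming piecewise affine approximations of the bilaterally constrained ROF problem is identified for uniformly separated obstacles of bounded variation and standard triangulations of a cube. The interfaces along which the obstacles force a jump are assumed to have irrational normals almost everywhere. The limit functional contains an additional surface energy, given by a one-dimensional cell problem. For obstacles sampled by nodal values or local medians, the discrete minimizers converge to the exact solution for all data if and only if these interfaces are negligible or the constraint is penalized with a parameter $\delta\to0$ such that $h/\delta\to0$. A wrong limit can occur even when the exact solution touches neither obstacle.

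*Mathematics Subject Classification.* 65N30, 65K15, 49J45, 94A08.

*Key words and phrases.* total variation, discontinuous obstacles, finite elements, penalization, $\Gamma$-convergence.

## 1. Introduction

The subject of this paper is the finite element approximation of minimizers of

$$E(u):=|Du|(\Omega)+\frac\alpha2\|u-g\|^2_{L^2(\Omega)}+I_K(u),\qquad K:=\{v\in L^2(\Omega):\chi\le v\le\psi\},$$

a constrained version of the model of Rudin, Osher and Fatemi [14], where $I_K$ vanishes on $K$ and is infinite elsewhere. Bartels and Milicevic [5] pose this problem for obstacles $\chi,\psi\in BV(\Omega)\cap L^\infty(\Omega)$ and propose three iterations for its discretization with continuous, piecewise affine functions. Two of them impose the constraint exactly and one penalizes it. As a simplification, they take the obstacles to be finite element functions when they pass to the discrete problem. We ask what the methods compute without this simplification. Discontinuous obstacles arise, e.g., when an image $g$ is known up to a quantization error $\gamma$, so that $\chi=g-\gamma$ and $\psi=g+\gamma$. Along an edge with contrast larger than $2\gamma$, every admissible function is then forced to jump.

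Without constraints, conforming elements and the usual finite differences converge, see [4, 7]. They overestimate the length of a sharp oblique edge, but this error disappears when the edge is smeared over many cells. The convergence analysis in [5] concerns continuous obstacles, which permit smearing. Iglesias, Mercier and Scherzer [12] prove convergence for a different constrained total variation problem by imposing the constraints on slightly smaller sets. Mesh-dependent limits are known for piecewise constant elements, see Cristinelli, Iglesias and Walter [9], and Schiemann and Manns [16] use two meshes to overcome a related difficulty caused by integrality constraints. Obstacle problems with linear growth are studied at the continuous level in [15, 17]. In Sobolev spaces it is known that limits of obstacle problems can contain additional terms [3], and that the convergence of discretizations depends on density properties of the constraint set [11]. We are not aware of a result that determines the limit of conforming approximations when convex constraints prevent smearing.

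Our aim is to provide such a result. We consider standard triangulations of the unit cube and obstacles with $\psi-\chi\ge\gamma_0>0$. We assume that, almost everywhere on the set $P$ of forced jumps, the normal is not parallel to a lattice vector. Let the penalty parameter $\delta\to0$ and the mesh size $h$ satisfy $h/\delta\to\kappa\in[0,\infty]$, where the exact constraint counts as $\kappa=\infty$. We prove in Theorem 6.4 that the discrete solutions converge to the minimizer of

$$E(u)+\int_P\tau_\kappa(u^-,u^+)\,\mathrm d\mathcal H^{d-1},$$

where $\tau_\kappa$ is the value of a convex problem on the real line. This density vanishes for $\kappa=0$ and is positive otherwise. Positivity alone would not rule out that the new term is a harmless constant. However, for obstacles sampled by nodal values or medians, it *decreases* when the jump of $u$ is enlarged on both sides. For these sampling rules we deduce in Theorem 7.1 that the method converges to the right solution for all $g$ if and only if

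$$\mathcal H^{d-1}(P)=0\qquad\text{or}\qquad h/\delta\to0 .$$

For sampling by local averages, the same criterion characterizes the convergence of the minimal energies, and we obtain wrong minimizers under an additional inequality for the traces of the obstacles. Of the two choices $\delta=h^{1/2}/\alpha$ and $\delta=h/\alpha$ suggested in [5] for continuous obstacles, only the first thus remains consistent in the presence of forced jumps.

The paper is organized as follows. Section 2 collects notation, and Sections 3 and 4 describe the continuous and the discrete problem. The cell problem is analyzed in Section 5 and the limit is identified in Section 6. Section 7 contains the convergence criterion. In Section 8 we give two examples, including a periodic one in which the exact solution is $\frac34g$ while the discrete solutions converge to $\frac45g$.

## 2. Preliminaries

**2.1. Notation.** Let $\Omega=(0,1)^d$, $d\ge2$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, $\mathcal H$ for the Hausdorff measure $\mathcal H^{d-1}$, and $c$ for generic constants. Functions on $\Omega$ are extended by repeated even reflection, so that $|Dw|(\partial\Omega)=0$ for $w\in BV(\Omega)$. For the basic properties of $\Gamma$-convergence we refer to [10].

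A *graph* is a set $M=\{x_d=\zeta(x')\}$, in some orthonormal coordinates, with $\zeta\in C^1(\mathbb R^{d-1})$. It is oriented by its upward unit normal $\nu$. We use the following properties of $w\in BV(\Omega)$, see [2, Thms. 2.56, 3.77, 3.78 and Prop. 3.92].

- **(B1)** For $\mathcal H$-a.e. $x\in M\cap\Omega$ there are traces $w^\pm(x)$ such that $w(x+h\,\cdot)\to w^\pm(x)$ in $L^1$ on bounded subsets of $\{y:\pm\nu(x)\cdot y>0\}$ as $h\to0$. On $M$ we have $Dw=[w]\nu\,\mathcal H$, where $[w]:=w^+-w^-$.
- **(B2)** Up to an $\mathcal H$-null set, the jump set $J_w$ is covered by countably many graphs.
- **(B3)** The points $x\notin J_w$ with $\limsup_{\rho\to0}\rho^{1-d}|Dw|(B_\rho(x))>0$ form a $|Dw|$-null set.

A unit vector $\nu$ is called *irrational* if it is not a multiple of a vector in $\mathbb Z^d$. Equivalently, $\nu\cdot\mathbb Z^d$ is dense in $\mathbb R$.

**2.2. Finite element spaces.** Let $h\to0$ along a sequence with $1/h\in\mathbb N$, and let $\mathcal N_h:=h\mathbb Z^d\cap\overline\Omega$. The standard (Kuhn) triangulation $\mathcal T_h$ divides each cube $z+[0,h]^d$ into $d!$ simplices $T_{z,\pi}$, indexed by permutations $\pi$, with vertices $z+h(e_{\pi(1)}+\dots+e_{\pi(k)})$, $0\le k\le d$. For $d=2$ these are halved squares. The average over all $\pi$ is denoted by $\operatorname{av}_\pi$.

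Let $\mathcal S^1(\mathcal T_h)$ be the space of continuous, piecewise affine functions. The simplex $T_{z,\pi}$ has one edge parallel to each $e_i$, and these edges form a path through all its vertices. Hence there are $a_{\pi,i}\in\{0,1\}^d$ such that

$$h\,\partial_iv_h|_{T_{z,\pi}}=v_h(z+ha_{\pi,i}+he_i)-v_h(z+ha_{\pi,i}).\tag{1}$$

We set $\|v_h\|_h^2:=\sum_z\beta_zv_h(z)^2$, where $\beta_z$ is the integral of the nodal basis function at $z$. Then $\|v_h\|\le\|v_h\|_h$. Moreover, $\beta_z\le h^d$, with equality at interior nodes.

Let $\varrho_\rho$ be a standard radial mollifier supported in $B_\rho(0)$. Part (iii) of the next lemma is a version of [4, Lemma 10.1].

**Lemma 2.1.** *(i) Truncating the nodal values of $v_h\in\mathcal S^1(\mathcal T_h)$ to a fixed interval does not increase $|\nabla v_h|$ on any element.*

*(ii) We have $\|\nabla v_h\|_{L^1(\Omega)}\le2d\,h^{d-1}\sum_z|v_h(z)|$.*

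*(iii) For $u\in BV(\Omega)\cap L^\infty(\Omega)$ and $L\ge1$, the nodal interpolants $u_{L,h}$ of $u*\varrho_{Lh}$ converge to $u$ in $L^2(\Omega)$, and*

$$\limsup_{h\to0}\|\nabla u_{L,h}\|_{L^1(\Omega)}\le(1+c/L)\,|Du|(\Omega).$$

*Proof.* Assertions (i) and (ii) follow from (1), since an edge parallel to an axis belongs to at most $d!$ simplices. For the estimate in (iii) we integrate

$$|\nabla u_{L,h}-\nabla(u*\varrho_{Lh})|(x)\le ch\,(Lh)^{-d-1}|Du|\big(B_{(L+\sqrt d)h}(x)\big)$$

over $\Omega$ and use $|Du|(\partial\Omega)=0$. The functions $u_{L,h}$ are uniformly bounded local averages of $u$ and therefore converge in $L^2(\Omega)$. □

## 3. Model problem

Let $g\in L^2(\Omega)$, $\alpha>0$, and $\chi,\psi\in BV(\Omega)\cap L^\infty(\Omega)$ with $\psi-\chi\ge\gamma_0>0$. The functional $E$ has a unique minimizer, cf. [5, Prop. 3.1].

**Definition 3.1.** The set $P$ of *forced jumps* consists of all $x\in J_\chi\cap J_\psi$ at which $\chi$ and $\psi$ have a common normal $\nu(x)$ that can be oriented so that $\psi^-(x)<\chi^+(x)$. On $P$ we use this orientation.

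Since $[\chi]\ge\gamma_0$ on $P$, we have $\mathcal H(P)<\infty$. Every $u\in K\cap BV(\Omega)$ satisfies

$$\chi^-\le u^-\le\psi^-<\chi^+\le u^+\le\psi^+\qquad\mathcal H\text{-a.e. on }P.$$

The following condition is in force throughout Sections 6 and 7.

**Assumption 3.2.** The normal $\nu(x)$ is irrational for $\mathcal H$-a.e. $x\in P$.

The assumption excludes only countably many directions. It holds, e.g., if $\mathcal H(P)=0$ or if $P$ is contained in a countable union of spheres. No condition is placed on jumps outside $P$.

## 4. Finite element discretization

We fix $r>0$ and define $\chi_h,\psi_h\in\mathcal S^1(\mathcal T_h)$ by applying one of the following rules to $w=\chi$ and $w=\psi$.

- *Mean rule:* $w_h(z)$ is the average of $w$ over $B_{rh}(z)$, in the manner of Chen and Nochetto [8].
- *Median rule:* $w_h(z)$ is the smallest median of $w$ on $B_{rh}(z)$.
- *Nodal rule:* $w_h(z)=w(z)$. Here we require that $\Omega$ is partitioned into finitely many Lipschitz domains on which $\chi$ and $\psi$ are uniformly continuous. At nodes on interfaces, both values are taken from the same adjacent domain.

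The median rule is a substitute for nodal interpolation that makes sense for all obstacles. In each case $\chi_h\le\psi_h$, and these functions are uniformly bounded. We set

$$\Theta(t):=|\{y\in B_r(0):y_1<t\}|\,/\,|B_r(0)|$$

for the mean rule, and $\Theta:=1_{(0,\infty)}$ for the other two rules.

**Lemma 4.1.** *Let $w\in\{\chi,\psi\}$.*

*(i) We have $w_h\to w$ in $L^2(\Omega)$ and, uniformly in $z\in\mathcal N_h$ and $s\in\mathbb R$,*

$$\big(\pm(w_h(z)-s)\big)_+\le ch^{-d}\int_{B_{rh}(z)}\big(\pm(w-s)\big)_+\,\mathrm dy+o(1).\tag{2}$$

*(ii) Let $x$ be as in (B1), and let $z=z_h$ be nodes with $|z-x|\le ch$ and $\nu(x)\cdot(z-x)/h\to t$. Then all accumulation points of $w_h(z)$ lie between $w^-(x)$ and $w^+(x)$. If $t\ne0$, then $w_h(z)\to w^-(x)+[w](x)\Theta(t)$.*

*Proof.* For the mean rule, (2) is Jensen's inequality. For the median rule, each of the inequalities $w\ge w_h(z)$ and $w\le w_h(z)$ holds on at least half of the ball. For the nodal rule, $w=w_h(z)+o(1)$ on a fixed fraction of the ball, and this is true for every $r>0$. Taking $s=w(x)$ for $x$ in an element containing $z$ and integrating gives $w_h\to w$ in $L^1(\Omega)$, hence in $L^2(\Omega)$.

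The first claim in (ii) follows from (2) and (B1). The second follows from (B1) for the mean rule, and also for the median rule, since one half-space contains a fraction of the ball that stays away from and above $1/2$. For the nodal rule we use (2) with $r<|t|$. □

Let $\Pi_hv_h\in\mathcal S^1(\mathcal T_h)$ be obtained by projecting each value $v_h(z)$ onto $[\chi_h(z),\psi_h(z)]$. For $\varepsilon,\delta\ge0$ we define

$$E_h(v_h):=\int_\Omega\big(|\nabla v_h|^2+\varepsilon^2\big)^{1/2}\,\mathrm dx+\frac\alpha2\|v_h-g\|^2+\frac1{2\delta}\|v_h-\Pi_hv_h\|_h^2$$

on $\mathcal S^1(\mathcal T_h)$, and $E_h:=\infty$ elsewhere in $L^2(\Omega)$. For $\delta=0$ the last term stands for the constraint $\chi_h\le v_h\le\psi_h$. The unique minimizer is denoted by $u_h$. The parameters depend on $h$, and we assume that

$$\varepsilon\to0,\qquad\delta\to0,\qquad h/\delta\to\kappa\in[0,\infty],\tag{3}$$

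where $h/0:=\infty$.

**Remark 4.2.** The split-split method of [5] addresses the case $\varepsilon=\delta=0$, and the Heron-split method the case $\varepsilon>0=\delta$. For $\varepsilon,\delta>0$, the pair $(u_h,\Pi_hu_h)$ minimizes the functional underlying the Heron-penalty method.

## 5. Cell problem

We fix a unit vector $\nu$ and numbers $\chi^\pm<\psi^\pm$, which represent the normal and the traces at a point of an interface. On the scale of the mesh, the obstacles become

$$\hat\chi(t):=\chi^-+[\chi]\Theta(t),\qquad\hat\psi(t):=\psi^-+[\psi]\Theta(t)\qquad(t\ne0).$$

At $t=0$ we take the least favorable values $\hat\chi(0):=\max\chi^\pm$ and $\hat\psi(0):=\min\psi^\pm$.

For bounded $f:\mathbb R\to\mathbb R$, let $\nabla_\pi f(t)\in\mathbb R^d$ have the components

$$f(t+\nu\cdot a_{\pi,i}+\nu_i)-f(t+\nu\cdot a_{\pi,i}),\qquad i=1,\dots,d.$$

By (1), this is the scaled gradient of the finite element function with nodal values $f(\nu\cdot z/h)$. The function $G(y):=|y|-\nu\cdot y$ is sublinear, satisfies $0\le G(y)\le2|y|$, and vanishes precisely on the nonnegative multiples of $\nu$. We measure the excess of total variation and the violation of the constraint by

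$$X[f]:=\operatorname{av}_\pi G(\nabla_\pi f),\qquad V[f]:=(\hat\chi-f)_++(f-\hat\psi)_+ .$$

Since the integrals of $\nabla_\pi f$ over intervals are uniformly bounded, we have

$$X[f]\in L^1(\mathbb R)\quad\Longrightarrow\quad|\nabla_\pi f|\in L^1(\mathbb R)\ \text{ for all }\pi.\tag{4}$$

For $p\le\psi^-<\chi^+\le q$ and $\kappa\in[0,\infty]$ we define, with $\infty\cdot0:=0$,

$$Q_\kappa(f):=\int_{\mathbb R}X[f]+\frac\kappa2V[f]^2\,\mathrm dt,\qquad\tau_\kappa(p,q):=\inf\{Q_\kappa(f):f\in L^\infty(\mathbb R),\ p\le f\le q\}.\tag{5}$$

**Lemma 5.1.** *The infimum is attained, $\tau_0=0$, and $0\le\tau_\kappa\le2\sqrt d\,(\chi^+-\psi^-)$. The value $\tau_\kappa(p,q)$ is convex in $(p,q)$, nondecreasing in $p$ and $\kappa$, and nonincreasing in $q$. It is lower semicontinuous as a function of $(\kappa,p,q,\nu,\chi^\pm,\psi^\pm)$.*

*Proof.* Constants show that $\tau_0=0$. The monotone function $f=\psi^-+(\chi^+-\psi^-)\Theta$ has $V[f]=0$ a.e. and gives the upper bound. Monotonicity is clear, and convexity is inherited from $Q_\kappa$.

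Suppose that the parameters converge and that $f_j\to f$ weakly-$*$ in $L^\infty(\mathbb R)$. Then the corresponding differences $\nabla_\pi f_j$ converge weakly-$*$ as well. By convexity, the integrals in (5), restricted to a bounded interval and with $\kappa$ cut off at a finite value, are lower semicontinuous along the sequence. Taking suprema gives the same for $Q_\kappa$. Attainment and lower semicontinuity of $\tau_\kappa$ follow by weak-$*$ compactness. □

Next we show that regular profiles suffice. A *transition from $p$ to $q$* is a continuous function that equals $p$ near $-\infty$ and $q$ near $+\infty$. We set

$$W(s):=\kappa s^2/2\quad\text{if }\kappa<\infty,\qquad W(s):=2d\,s\quad\text{if }\kappa=\infty.$$

**Lemma 5.2.** *Let $p\in[\chi^-,\psi^-]$ and $q\in[\chi^+,\psi^+]$ with $p<q$.*

*(i) If $\psi^-<\chi^+$, then the infimum of $\int_{\mathbb R}X[f]+W(V[f])\,\mathrm dt$ over all transitions from $p$ to $q$ is at most $\tau_\kappa(p,q)$.*

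*(ii) If $\psi^-\ge\chi^+$, then for all large $R$ there is a transition from $p$ to $q$ with $V[f]=0$ and $X[f]\le cR^{-2}1_{[-3R,3R]}$ everywhere.*

*Proof.* Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. For $p\le f\le q$ and $R>r+2\sqrt d$ we set

$$f_R(t):=f(t)+\theta(t/R)\,(q-f(t))+\theta(-t/R)\,(p-f(t)).$$

This moves $f$ towards a feasible value, so that $V[f_R]\le V[f]$. The values of $f$ that occur in $\nabla_\pi f(t)$ differ from $f(t)$ by at most $\sqrt d\,|\nabla_\pi f(t)|$. For $t\ge0$ the discrete product rule therefore gives

$$\nabla_\pi f_R=\big(1-\theta(t/R)\big)\nabla_\pi f+R^{-1}\theta'(t/R)\,(q-f)\,\nu+O\big(R^{-1}|\nabla_\pi f|+R^{-2}1_{[-3R,3R]}\big).$$

The second term is a nonnegative multiple of $\nu$, and the same holds in the analogous formula for $t<0$. Hence

$$X[f_R]\le X[f]+cR^{-1}\operatorname{av}_\pi|\nabla_\pi f|+cR^{-2}1_{[-3R,3R]}.\tag{6}$$

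For (i), let $f$ be a minimizer in (5). By (4) and (6), the integral in question for $f_R$ is at most $\tau_\kappa(p,q)+c/R$. We then approximate $f_R$ in $L^1$ by transitions with values in $[p,q]$. The integral is continuous under this approximation.

For (ii), the intervals $[\chi^-,\psi^-]$, $[\chi^+,\psi^+]$ and $[p,q]$ intersect pairwise and thus have a common point. We apply the construction to the constant function with this value. □

The following lemma contains the reason for the failure of convergence.

**Lemma 5.3.** *Let $\nu$ be irrational, $\kappa>0$, and $p\le\psi^-<\chi^+\le q$. Then $\tau_\kappa(p,q)>0$. If there is $t_0\in\mathbb R$ with*

$$\operatorname*{ess\,sup}_{t<t_0}\hat\chi(t)<p,\qquad\operatorname*{ess\,inf}_{t>t_0}\hat\psi(t)>q,\tag{7}$$

*then $\tau_\kappa(p-s,q+s)<\tau_\kappa(p,q)$ for all $s>0$.*

*Proof.* Let $f$ be a minimizer in (5) and suppose that $X[f]=0$ a.e. Fix $\pi$. By (4), we have $\nabla_\pi f=\lambda\nu$ with $0\le\lambda\in L^1(\mathbb R)$. If $\lambda=0$, then $f$ is periodic, and $\psi^-<\chi^+$ implies $Q_\kappa(f)=\infty$. Thus $\int\lambda\,\mathrm dt>0$, and the Fourier transform of $\lambda$ does not vanish near the origin. The functions

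$$f_i(t):=f(t+\nu_i)-f(t)=\nu_i\lambda(t-\nu\cdot a_{\pi,i})$$

satisfy $f_i(t+\nu_j)-f_i(t)=f_j(t+\nu_i)-f_j(t)$. Taking moduli of Fourier transforms yields

$$|\nu_i\sin(\xi\nu_j/2)|=|\nu_j\sin(\xi\nu_i/2)|\qquad\text{for small }|\xi|.$$

Hence all nonzero components of $\nu$ have the same modulus, which contradicts irrationality. We conclude that $\int_{-N}^NX[f]\,\mathrm dt>0$ for some $N$, and in particular $\tau_\kappa(p,q)>0$.

The triangle inequality gives $G(y+\nu)\le G(y)$, with strict inequality if $G(y)>0$. Therefore

$$\Delta:=\int_{-N}^N\operatorname{av}_\pi\big(G(\nabla_\pi f)-G(\nabla_\pi f+\nu)\big)\,\mathrm dt>0.$$

Let $\phi$ be smooth and odd, with $\phi(t)=t$ on $[-1,1]$, $\phi'>0$ on $(-2,2)$, and $\phi'=0$ elsewhere. Set $\phi_R(t):=R\,\phi((t-t_0)/R)$. Then $\nabla_\pi\phi_R=\phi_R'\nu+O(1/R)$, and $\nabla_\pi\phi_R=0$ for $|t-t_0|>2R+\sqrt d$. For $b>0$ we have $G(b\nu+y)\le\min\{2|y|,4|y|^2/b\}$, so that by dominated convergence

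$$\int_{\mathbb R}X[\phi_R]\,\mathrm dt\le\frac cR+c\int_{-2}^2\min\Big\{1,\frac1{R\phi'(t)}\Big\}\,\mathrm dt\to0\qquad(R\to\infty).$$

Fix $R$ so large that this integral is at most $\Delta/2$ and $\nabla_\pi\phi_R=\nu$ on $[-N,N]$. Using convexity of $G$ on $[-N,N]$ and sublinearity elsewhere, we obtain for $0<s\le1$

$$\int_{\mathbb R}X[f+s\phi_R]\,\mathrm dt\le\int_{\mathbb R}X[f]\,\mathrm dt-s\Delta/2.$$

The function $\phi_R$ has the sign of $t-t_0$, so (7) implies $V[f+s\phi_R]\le V[f]$ a.e. for small $s$. Thus $\tau_\kappa(p-s',q+s')<\tau_\kappa(p,q)$ for $s'=s\max\phi_R$ and all small $s>0$. Monotonicity extends this to all $s'>0$. □

## 6. Passage to the limit

For $u\in K\cap BV(\Omega)$ we define

$$\Sigma_\kappa(u):=\int_P\tau_\kappa(u^-,u^+)\,\mathrm d\mathcal H,\qquad E^\kappa(u):=E(u)+\Sigma_\kappa(u),$$

and we set $E^\kappa:=\infty$ elsewhere. Here and below, the objects of Section 5 are formed with the normal and the traces of the obstacles at the point of integration. By Lemma 5.1, the functional $\Sigma_\kappa$ is well defined, bounded and convex.

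**6.1. Sums over layers.** We adapt the idea of two-scale convergence [1] to the nodes near a graph $M$. For $y\in\mathbb R^d$, let $\bar y\in M$ be its vertical projection, and set $\nu(y):=\nu(\bar y)$ and $t_y:=\nu(y)\cdot(y-\bar y)/h$. Since $M$ is of class $C^1$, we have for every $N$

$$t_{y+hk}=t_y+\nu(y)\cdot k+o(1),\tag{8}$$

uniformly for $y$ in bounded sets with $|t_y|\le N$ and for $k\in\mathbb R^d$ with $|k|\le N$.

To convert sums over nodes into surface integrals we set

$$\omega_z(x):=\frac{h^{d-1}\,1_{B_h(\bar z)}(x)}{\mathcal H(M\cap B_h(\bar z))},\qquad S_h(Y):=\int_M\sum_{z\in\mathcal N_h}\omega_z(x)\,Y(x,z)\,\mathrm d\mathcal H(x).$$

If $Y$ depends only on $z$, then $S_h(Y)=h^{d-1}\sum_zY(z)$. Nodes with $|t_z|\le N$ and $\omega_z(x)\ne0$ satisfy $|z-x|\le c_Nh$, and hence

$$\sum_{|t_z|\le N}\omega_z(x)\le c_N.\tag{9}$$

A *test function* is a bounded Borel function $\Phi(x,t)$ with compact support in $(M\cap\Omega)\times\mathbb R$ that is continuous in $t$.

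**Lemma 6.1.** *(i) Along a subsequence, there are Radon measures $\sigma_x$ on $\mathbb R$ such that for all test functions*

$$S_h\big(\Phi(x,t_z)\big)\to\int_M\int_{\mathbb R}\Phi(x,t)\,\mathrm d\sigma_x(t)\,\mathrm d\mathcal H(x).$$

*For a.e. $x\in M\cap\Omega$, the measure $\sigma_x$ is invariant under shifts in $\nu(x)\cdot\mathbb Z^d$ and satisfies $\sigma_x(I)\le|I|+2\sqrt d$ for intervals $I$. It is the Lebesgue measure if $\nu(x)$ is irrational.*

*(ii) If $v_h\in\mathcal S^1(\mathcal T_h)$ take values in $[p,q]$, then along a further subsequence there is a Borel function $f$ with values in $[p,q]$ such that for all test functions and all $k\in\mathbb Z^d$*

$$S_h\big(\Phi(x,t_z)\,v_h(z+hk)\big)\to\int_M\int_{\mathbb R}\Phi(x,t)\,f(x,t+\nu(x)\cdot k)\,\mathrm d\sigma_x(t)\,\mathrm d\mathcal H(x).$$

*Proof.* If $\Phi$ vanishes for $|t|\ge N$, then by (9) the left-hand sides are bounded by $c_N\int_M\max_t|\Phi|\,\mathrm d\mathcal H$. By density it therefore suffices to consider continuous $\Phi$. Along a subsequence, the functionals in (i) converge to a Radon measure $\sigma$, and the same bound shows that $\mathrm d\sigma=\mathrm d\sigma_x\,\mathrm d\mathcal H$. For $k=0$, the functionals in (ii) converge along a further subsequence to a measure between $p\sigma$ and $q\sigma$, which we write as $f\sigma$.

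Uniform continuity of $\Phi$, a shift of the summation index, and (8) give

$$S_h\big(\Phi(x,t_z)v_h(z+hk)\big)=h^{d-1}\sum_z\Phi\big(\bar z,t_z-\nu(z)\cdot k\big)v_h(z)+o(1).$$

The right-hand side converges to $\int\Phi(x,t-\nu\cdot k)f(x,t)\,\mathrm d\sigma$. For $v_h=1$ this proves the invariance of $\sigma_x$, and then (ii) follows.

Finally, a change of variables and a decomposition into cubes show that

$$\int_M\int_{\mathbb R}\Phi\,\mathrm dt\,\mathrm d\mathcal H=\frac1h\int_{\mathbb R^d}\Phi(\bar y,t_y)\,\mathrm dy=h^{d-1}\sum_z\int_{[0,1]^d}\Phi\big(\bar z,t_z+\nu(z)\cdot k\big)\,\mathrm dk+o(1).$$

Hence the convolution of $\sigma_x$ with a probability measure supported in $[-\sqrt d,\sqrt d]$ is the Lebesgue measure. This yields the bound on $\sigma_x(I)$. If $\nu(x)$ is irrational, then $\sigma_x$ is invariant under a dense group of shifts. It is thus a multiple of the Lebesgue measure, and the convolution identity shows that the factor is one. □

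We say that a relation holds *near* $x\in M$ if, for every $N$, it holds up to an error that tends to zero uniformly over the nodes with $\omega_z(x)\ne0$ and $|t_z|\le N$. By (9) and dominated convergence, relations between bounded quantities that hold near a.e. $x$ may be inserted into $S_h$, on a bounded range of $t_z$, at the cost $o(1)$.

By (8) we have $t_z=\nu(x)\cdot(z-x)/h$ near $x$. Lemma 4.1(ii) therefore shows that near a.e. $x\in M\cap\Omega$

$$\chi_h(z)=\hat\chi(t_z),\qquad\psi_h(z)=\hat\psi(t_z)\qquad\text{if $t_z$ stays away from }0,\tag{10}$$

$$\chi_h(z)\le\hat\chi_n(t_z),\qquad\psi_h(z)\ge\hat\psi_n(t_z)\qquad\text{for each }n\in\mathbb N.\tag{11}$$

Here $\hat\chi_n(t):=\hat\chi(t)+(1-n|t|)_+(\hat\chi(0)-\hat\chi(t))$, and $\hat\psi_n$ is defined likewise. These functions are continuous and converge everywhere to $\hat\chi$ and $\hat\psi$.

**6.2. Lower bound.** For a given function $v_h$ we write $V_h(z):=|v_h(z)-\Pi_hv_h(z)|$.

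**Proposition 6.2.** *If $v_h\to u$ in $L^2(\Omega)$, then $\liminf_{h\to0}E_h(v_h)\ge E^\kappa(u)$.*

*Proof.* We may assume that $E_h(v_h)$ has a finite limit, so that $u\in BV(\Omega)$. Since $\|v_h-\Pi_hv_h\|^2\le c\delta\to0$, Lemma 4.1(i) gives $u\in K$. For $\kappa=0$ the assertion follows from the lower semicontinuity of the total variation. Otherwise we fix $0<\kappa'<\kappa$ and define measures $\lambda_h$ on $\Omega$ by

$$\int\phi\,\mathrm d\lambda_h:=\int_\Omega\phi\,|\nabla v_h|\,\mathrm dx+\frac{\kappa'}2h^{d-1}\sum_{z\in\mathcal N_h\cap\Omega}\phi(z)V_h(z)^2 .$$

For small $h$ we have $\lambda_h(\Omega)\le E_h(v_h)-\frac\alpha2\|v_h-g\|^2$. A subsequence converges weakly-$*$ to a measure $\lambda\ge|Du|$.

Fix a graph $M$ and rational numbers $p<q$. Let $A$ be the set of points of $P\cap M$ at which the orientations agree and $p\le u^-<u^+\le q$. Let $\tilde v_h$ be the nodal truncation of $v_h$ to $[p,q]$, and let $\tilde u$ be the truncation of $u$. Since $\tilde v_h$ differs from the pointwise truncation of $v_h$ by at most $ch|\nabla v_h|$, we have $\tilde v_h\to\tilde u$ in $L^1(\Omega)$. By Lemma 2.1(i), the gradients converge weakly-$*$ as measures. Let $f$ be associated with $\tilde v_h$ by Lemma 6.1.

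Let $0\le\phi\in C_c(\Omega)$. We use $|\nabla v_h|\ge\nu\cdot\nabla\tilde v_h+G(\nabla\tilde v_h)$, the continuity of $\phi$ and $\nu$, and omit nonnegative terms. For every $N$ this gives

$$\int\phi\,\mathrm d\lambda_h-\int_\Omega\phi\,\nu\cdot\nabla\tilde v_h\,\mathrm dx\ge S_h\Big(1_A(x)\phi(x)1_{\{|t_z|\le N\}}\Big[\operatorname{av}_\pi G\big(h\nabla\tilde v_h|_{T_{z,\pi}}\big)+\frac{\kappa'}2V_h(z)^2\Big]\Big)-o(1).$$

We bound the bracket from below by affine expressions. We have $G(y)\ge\xi\cdot y$ whenever $|\xi+\nu|\le1$. At each node we have

$$(\chi_h-v_h)_+\ge\min\{\chi_h,q\}-\tilde v_h,\qquad(v_h-\psi_h)_+\ge\tilde v_h-\max\{\psi_h,p\},$$

so that for $\mu_1,\mu_2\ge0$

$$\tfrac12V_h^2\ge\mu_1\big(\min\{\chi_h,q\}-\tilde v_h\big)+\mu_2\big(\tilde v_h-\max\{\psi_h,p\}\big)-\tfrac12(\mu_1^2+\mu_2^2).$$

We choose for $\xi_\pi,\mu_1,\mu_2$ test functions that obey these restrictions, with $\mu_1,\mu_2$ vanishing in a neighborhood of $t=0$, and take $N$ large. On $A$ we have $\hat\chi\le q$ and $\hat\psi\ge p$, and $\sigma_x$ is the Lebesgue measure by Assumption 3.2. Hence (10) and Lemma 6.1 show that $\int\phi\,\mathrm d(\lambda-\nu\cdot D\tilde u)$ is at least

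$$\int_A\phi\int_{\mathbb R}\operatorname{av}_\pi\xi_\pi\cdot\nabla_\pi f+\kappa'\Big(\mu_1(\hat\chi-f)+\mu_2(f-\hat\psi)-\frac{\mu_1^2+\mu_2^2}2\Big)\,\mathrm dt\,\mathrm d\mathcal H.$$

The pointwise maximum of the inner integrand is $X[f]+\frac{\kappa'}2V[f]^2$. It is attained by bounded Borel functions, whose restrictions to compact sets can be approximated boundedly in $L^1$ by admissible test functions. Taking the supremum, we obtain

$$\int\phi\,\mathrm d(\lambda-\nu\cdot D\tilde u)\ge\int_A\phi\,Q_{\kappa'}(f(x,\cdot))\,\mathrm d\mathcal H\ge\int_A\phi\,\tau_{\kappa'}(p,q)\,\mathrm d\mathcal H.$$

Since $\phi$ is arbitrary, this is an inequality between measures. On $A$ we have $\nu\cdot D\tilde u=[u]\mathcal H=|Du|$. Thus the density of the nonnegative measure $\lambda-|Du|$ with respect to $\mathcal H|_P$ is at least $\tau_{\kappa'}(p,q)$ a.e. on $A$.

We apply this to countably many graphs that cover $P$, with both orientations, and to all rational $p<q$. Letting $p\uparrow u^-(x)$ and $q\downarrow u^+(x)$ and using Lemma 5.1, we find $\lambda(\Omega)\ge|Du|(\Omega)+\Sigma_{\kappa'}(u)$. The assertion follows for $\kappa'\uparrow\kappa$ from Lemma 5.1 and monotone convergence. □

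**6.3. Upper bound.** We mollify on the scale $Lh$ and insert almost optimal transitions along most of the jump set.

**Proposition 6.3.** *For $u\in K\cap BV(\Omega)$, the upper $\Gamma$-limit of $E_h$ at $u$ with respect to $L^2(\Omega)$ is at most $E^\kappa(u)$.*

*Proof.* The upper $\Gamma$-limit is lower semicontinuous and $E^\kappa$ is convex. Replacing $u$ by $(1-s)u+s(\chi+\psi)/2$ and letting $s\to0$, we may therefore assume that

$$\chi+\vartheta\le u\le\psi-\vartheta\qquad\text{for some }\vartheta>0.$$

It suffices to prove the bound along a subsequence of any given subsequence. We may thus assume that Lemma 6.1(i) holds for countably many graphs that cover $J_u$, each with both orientations. We fix $L\ge\max\{1,r\}$ and $\eta>0$, set $w_h:=u_{L,h}$, and put $\tau_\kappa:=0$ outside $P$.

*Step 1: Construction.* Near a.e. point $x\in\Omega$ of a graph we have $w_h(z)=F_x(t_z)$ by (B1), where

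$$F_x(t):=u^-(x)+[u](x)\int_{\{y_1<t\}}\varrho_L\,\mathrm dy$$

is a transition from $u^-(x)$ to $u^+(x)$. For $b\in C_c(\mathbb R)$ we set

$$\mathcal A(x,b):=\int_{\mathbb R}X[F_x+b]+W\big(V[F_x+b]\big)\,\mathrm d\sigma_x .$$

The integrand has compact support. At a.e. point of the graph with $[u]>0$ we have

$$\inf_b\mathcal A(x,b)\le\tau_\kappa(u^-,u^+).$$

On $P$ this follows from Lemma 5.2(i), since $\sigma_x$ is the Lebesgue measure there. Outside $P$ it follows from Lemma 5.2(ii) and the bound on $\sigma_x(I)$.

The infimum can be taken over a fixed countable set of functions $b$. By inner regularity, there are hence finitely many graphs $M_j$, disjoint compact sets $C_j\subset J_u\cap M_j$, and functions $b_j\in C_c(\mathbb R)$ such that, with $C:=\bigcup_jC_j$,

$$\mathcal A_j(x,b_j)\le\tau_\kappa(u^-,u^+)+\eta[u]\quad\text{on }C_j,\qquad|Du|(J_u\setminus C)\le\eta.\tag{12}$$

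An index $j$ indicates that an object is formed with $M_j$.

Choose open neighborhoods $U_j\Subset\Omega$ of $C_j$ with disjoint closures, and $\phi_j\in C_c(U_j;[0,1])$ with $\phi_j=1$ on $C_j$. The values $\mathcal A_j(x,\phi_j(x)b_j)$ are bounded independently of these choices. For sufficiently small $U_j$, (12) therefore gives

$$\sum_j\int_{M_j\cap\overline U_j}\mathcal A_j\big(x,\phi_j(x)b_j\big)\,\mathrm d\mathcal H\le\Sigma_\kappa(u)+\eta|Du|(\Omega)+\eta.\tag{13}$$

We define $v_h\in\mathcal S^1(\mathcal T_h)$ by

$$v_h(z):=w_h(z)+\sum_j\phi_j(z)\,b_j(t_z^j).$$

These functions are uniformly bounded and converge to $u$ in $L^2(\Omega)$. Choose $N\ge L+1$ such that all $b_j$ vanish for $|t|\ge N-\sqrt d-1$, and let $Z_j:=\{z\in\mathcal N_h\cap U_j:|t_z^j|\le N\}$. For small $h$ we have $v_h=w_h$ on all cubes $z+[0,h]^d$ with $z\notin Z:=\bigcup_jZ_j$.

*Step 2: Nodes in the layers.* Near a.e. $x\in M_j\cap\overline U_j$ we have $v_h(z)=f_x(t_z^j)$ with $f_x:=F_x+\phi_j(x)b_j$, and the same holds at the neighbors of $z$. By (1), (8) and Lemma 6.1(i), the contribution of the cubes with $z\in Z_j$ to $\|\nabla v_h\|_{L^1(\Omega)}-\|\nabla w_h\|_{L^1(\Omega)}$ converges to

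$$\int_{M_j\cap\overline U_j}\int_{\mathbb R}\operatorname{av}_\pi\big(|\nabla_\pi f_x|-|\nabla_\pi F_x|\big)\,\mathrm d\sigma_x\,\mathrm d\mathcal H.$$

The invariance of $\sigma_x$ implies $\int\nabla_\pi b_j\,\mathrm d\sigma_x=0$. The inner integral thus equals $\int X[f_x]-X[F_x]\,\mathrm d\sigma_x$, which is at most $\int X[f_x]\,\mathrm d\sigma_x$.

Using (11) and Lemma 6.1(i), and then letting $n\to\infty$, we also obtain

$$\limsup_{h\to0}h^{d-1}\sum_{z\in Z_j}W(V_h(z))\le\int_{M_j\cap\overline U_j}\int_{\mathbb R}W(V[f_x])\,\mathrm d\sigma_x\,\mathrm d\mathcal H.$$

The sum of both contributions over all $j$ is bounded by (13).

*Step 3: Remaining nodes.* In this step $c_L$ is independent of $\eta$. Let $z\notin Z$ and let $h$ be small. Then $v_h(z)=w_h(z)$, and by (8) the ball $B_z:=B_{Lh}(z)$ does not meet $C$. We apply (2) to $\chi$ with $s=w_h(z)-\vartheta$ and use $\chi+\vartheta\le u$ and Poincaré's inequality:

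$$\chi_h(z)-w_h(z)+\vartheta\le ch^{-d}\int_{B_z}|u-w_h(z)|\,\mathrm dy+o(1)\le c_Lh^{1-d}|Du|(B_z)+o(1).$$

Together with the analogous estimate for $\psi$, this gives

$$V_h(z)\le\big(c_Lh^{1-d}|Du|(B_z)-\vartheta/2\big)_+.$$

If $V_h(z)\ne0$, then $B_z$ is therefore contained in

$$A_h:=\Big\{x\notin C:\ \operatorname{dist}(x,\Omega)\le Lh,\ \ |Du|(B_{2Lh}(x))\ge\frac{\vartheta\,h^{d-1}}{2c_L}\Big\}.$$

By (B3), $|Du|$-almost every point that belongs to infinitely many $A_h$ lies in $J_u\setminus C$. Fatou's lemma and (12) give $\limsup|Du|(A_h)\le\eta$. Since the overlap of the balls $B_z$ is bounded in terms of $L$, we deduce

$$\limsup_{h\to0}h^{d-1}\sum_{z\notin Z}V_h(z)\le c_L\eta.\tag{14}$$

At these nodes $V_h$ is bounded independently of $\eta$, so a bound of the same form holds for $W(V_h)$.

*Step 4: Conclusion.* Lemma 2.1(iii) and the previous steps show that

$$\limsup_{h\to0}\Big(\|\nabla v_h\|_{L^1(\Omega)}+h^{d-1}\sum_zW(V_h(z))\Big)\le\Big(1+\frac cL+\eta\Big)|Du|(\Omega)+\Sigma_\kappa(u)+c_L\eta.\tag{15}$$

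By (14) and $\#Z=O(h^{1-d})$, the sums $h^{d-1}\sum_zV_h(z)^2$ are bounded. If $\kappa<\infty$, the penalty term in $E_h(v_h)$ is therefore at most $h^{d-1}\sum_zW(V_h(z))+o(1)$. If $\kappa=\infty$, we use $\Pi_hv_h$ instead of $v_h$. These functions converge to $u$, carry no penalty, and by Lemma 2.1(ii) their total variation is bounded by the expression in parentheses on the left of (15). In both cases the regularization adds at most $\varepsilon$. Letting first $\eta\to0$ and then $L\to\infty$ proves the assertion. □

**Theorem 6.4** (Identification of the limit). *Let $\psi-\chi\ge\gamma_0>0$, and suppose that Assumption 3.2 and (3) hold. For each of the three sampling rules, $E_h$ $\Gamma$-converges to $E^\kappa$ in $L^2(\Omega)$. The functional $E^\kappa$ has a unique minimizer $u^\kappa$, and*

$$u_h\to u^\kappa,\quad\Pi_hu_h\to u^\kappa\quad\text{in }L^2(\Omega),\qquad E_h(u_h)\to E^\kappa(u^\kappa).$$

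*Proof.* Propositions 6.2 and 6.3 give the $\Gamma$-convergence, and in particular $E_h(u_h)$ is bounded. Hence $(u_h)$ is relatively compact in $L^1(\Omega)$ and $\|u_h-\Pi_hu_h\|\to0$. Since the functions $\Pi_hu_h$ are uniformly bounded, $(u_h)$ is relatively compact in $L^2(\Omega)$. Its accumulation points minimize $E^\kappa$, and the minimal values converge. The minimizer is unique by strict convexity. □

## 7. Application to the consistency of the methods

In this section $u$ denotes the minimizer of $E$.

**Theorem 7.1** (Convergence criterion). *Suppose that the assumptions of Theorem 6.4 hold.*

*(i) If $\mathcal H(P)=0$ or $\kappa=0$, then $u_h\to u$ in $L^2(\Omega)$ and $E_h(u_h)\to E(u)$ for every $g$.*

*(ii) If $\mathcal H(P)>0$ and $\kappa>0$, then $\lim_{h\to0}E_h(u_h)>E(u)$ for every $g$.*

*(iii) Let $\mathcal H(P)>0$ and $\kappa>0$. If the mean rule is used, assume in addition that*

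$$(\chi^+-\psi^-)^2<(\psi^--\chi^-)(\psi^+-\chi^+)\tag{16}$$

*on a subset of $P$ of positive measure. Then, for every $\alpha>0$, the data $g$ with $\lim_{h\to0}u_h\ne u$ form a nonempty open subset of $L^2(\Omega)$.*

*Proof.* In case (i) we have $E^\kappa=E$. In case (ii), Lemma 5.3 gives $E^\kappa(u^\kappa)>E(u^\kappa)\ge E(u)$.

For (iii) we first show that $\Sigma_\kappa$ is not constant. Let $p=\psi^-$ and $q=\chi^+$. For the nodal and the median rule, (7) holds with $t_0=0$. For the mean rule, $\Theta$ is continuous and (7) reads

$$\frac{\chi^+-\psi^-}{\psi^+-\psi^-}<\Theta(t_0)<\frac{\psi^--\chi^-}{\chi^+-\chi^-}.$$

Such a $t_0$ exists precisely if (16) holds. By Lemmas 5.1 and 5.3, there are thus a graph $M$ and a compact set $C\subset P\cap M$ with $\mathcal H(C)>0$ on which the orientations agree and

$$\tau_\kappa(\chi^-,\psi^+)<\tau_\kappa(\psi^-,\chi^+).$$

Let $w:=(\psi-\chi)/2$ above $M$ and $w:=(\chi-\psi)/2$ below $M$, and let $\phi_n:=(1-n\operatorname{dist}(\cdot,C))_+$. The functions $(\chi+\psi)/2\pm\phi_nw$ belong to $K\cap BV(\Omega)$. Since $\tau_\kappa$ is bounded and $\mathcal H(P)<\infty$, we have

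$$\Sigma_\kappa\Big(\frac{\chi+\psi}2-\phi_nw\Big)-\Sigma_\kappa\Big(\frac{\chi+\psi}2+\phi_nw\Big)\to\int_C\tau_\kappa(\psi^-,\chi^+)-\tau_\kappa(\chi^-,\psi^+)\,\mathrm d\mathcal H>0.$$

The functionals $J(v):=|Dv|(\Omega)+I_K(v)$ and $J+\Sigma_\kappa$ do not depend on $g$. They are proper, convex and lower semicontinuous on $L^2(\Omega)$, the second because $E^\kappa$ is a $\Gamma$-limit. The maps $g\mapsto u$ and $g\mapsto u^\kappa$ are their proximal maps and hence continuous, so the set of $g$ with $u^\kappa\ne u$ is open. By a theorem of Moreau [13], two proper, convex and lower semicontinuous functionals with the same proximal map differ by a constant. Since $\Sigma_\kappa$ is not constant, the set is nonempty. □

The next result identifies data for which the limit is wrong. They have the property that the constraint has no effect on the exact solution.

**Proposition 7.2** (Inactive obstacles). *In the setting of Theorem 6.4, let the nodal or the median rule be used, and let $\mathcal H(P)>0$ and $\kappa>0$. Suppose that $\chi+\vartheta\le u\le\psi-\vartheta$ for some $\vartheta>0$, and that there is $\ell\in\mathbb R$ with $u^-<\ell<u^+$ a.e. on $P$. Then $\lim_{h\to0}u_h\ne u$.*

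*Proof.* For some $0<s_0<1$, the functions $u_s:=u+s(u-\ell)$ with $|s|\le s_0$ belong to $K$. On this interval, $s\mapsto E(u_s)$ is a quadratic polynomial with a minimum at $s=0$. Hence $E(u_s)=E(u)+O(s^2)$.

Condition (7) holds for $p=u^-$, $q=u^+$ and $t_0=0$. Moreover, $u_{s_0}^-<u^-$ and $u_{s_0}^+>u^+$ a.e. on $P$. Lemmas 5.1 and 5.3 give $\Sigma_\kappa(u_{s_0})<\Sigma_\kappa(u)$. By convexity, $\Sigma_\kappa(u_s)\le\Sigma_\kappa(u)-cs$ for $0<s\le s_0$ with some $c>0$. Thus $u$ does not minimize $E^\kappa$. □

**Remark 7.3.** (i) Passing to subsequences shows that, when $\mathcal H(P)>0$, the necessity of $h/\delta\to0$ does not depend on the existence of the limit $\kappa$. The choice $\delta=h^{1/2}/\alpha$ from [5, Remark 5.5] gives $\kappa=0$, whereas $\delta=h/\alpha$ gives $0<\kappa<\infty$. The obstacles in the discrete analysis of [5] are continuous, so that $P=\emptyset$ there.

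(ii) We have not treated unstructured meshes, obstacles with $\operatorname{ess\,inf}(\psi-\chi)=0$, or forced jumps with rational normals, apart from Proposition 8.2 below. We do not know whether (16) can be omitted for the mean rule.

## 8. Examples

**Example 8.1.** Let $g$ be the characteristic function of a ball $B\Subset\Omega$, let $\chi=g-\gamma$ and $\psi=g+\gamma$ with $\gamma>0$, and use the nodal rule with $\kappa>0$. If $\gamma\ge1/2$, then $P=\emptyset$ and $u_h\to u$. If $\gamma<1/2$, then $P=\partial B$ satisfies Assumption 3.2.

Choose $\xi\in C_c^1(\Omega;\mathbb R^d)$ with $|\xi|\le1$ that equals the inner normal on $\partial B$. Then $-\operatorname{div}\xi$ is a subgradient of the total variation at $g$, so $g$ solves the unconstrained ROF problem with datum $g-\alpha^{-1}\operatorname{div}\xi$. The solution operator of that problem is nonexpansive in $L^\infty(\Omega)$ by the comparison principle, cf. [6]. The unconstrained solution for the datum $g$ therefore differs from $g$ by at most $\alpha^{-1}\|\operatorname{div}\xi\|_{L^\infty(\Omega)}$. If $\alpha\gamma>\|\operatorname{div}\xi\|_{L^\infty(\Omega)}$, it coincides with $u$ and keeps a positive distance from both obstacles. For such $\alpha$ and $\gamma<1/2$, Proposition 7.2 with $\ell=1/2$ shows that $u_h$ converges to a different function.

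In a periodic setting the wrong limit can be computed in closed form. The following argument is independent of Sections 5–7.

**Proposition 8.2.** *On the torus $\mathbb R^2/\mathbb Z^2$, let $g(x)=1$ if $x_1+x_2\in[0,\frac12)+\mathbb Z$ and $g(x)=-1$ otherwise. Let $\chi=g-\frac25$, $\psi=g+\frac25$ and $\alpha=16\sqrt2$. Use the nodal rule with $\varepsilon=\delta=0$ and $1/h\in4\mathbb N$. Then*

$$u=\tfrac34\,g,\qquad\text{but}\qquad u_h\to\tfrac45\,g\quad\text{in }L^2 .$$

*Proof.* Let $\zeta$ be the $1$-periodic function with $\zeta(t)=1-4|t|$ for $|t|\le\frac12$. The field $\xi=\zeta(x_1+x_2)(1,1)/\sqrt2$ satisfies $|\xi|\le1$ and $-\operatorname{div}\xi=4\sqrt2\,g$. Hence

$$E(v)\ge4\sqrt2\,(v,g)+8\sqrt2\,\|v-g\|^2 .$$

The right-hand side is minimal for $v=\frac34g$, and equality holds there since $|Dg|$ has mass $4\sqrt2$.

Let $m:=1/(2h)$. By uniqueness and symmetry, $u_h(z)=v_k$ depends only on $k=(z_1+z_2)/h$, and $v_{k+m}=-v_k$. Formula (1) gives

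$$\|\nabla u_h\|_{L^1}=2\sum_{k=0}^{m-1}\big|(v_k-v_{k-1},\,v_{k+1}-v_k)\big|.\tag{17}$$

Let $s_h$ be the mean of $v_0,\dots,v_{m-1}$. Since $m$ is even, there is $1\le j\le m-1$ with $S:=v_{j-1}+v_j\ge2s_h$. The constraint implies that $s_h$, $a:=v_0$ and $b:=v_{m-1}$ are at least $\frac35$. We apply the triangle inequality separately to the terms with $k<j$ and $k\ge j$, and then once more, to obtain

$$\tfrac12\|\nabla u_h\|_{L^1}\ge|(v_{j-1}+b,\,v_j-a)|+|(v_j+a,\,v_{j-1}-b)|\ge\sqrt2\,\big(S^2+(a+b)^2\big)^{1/2}.$$

Since $(u_h,g)=s_h+O(h)$, it follows that

$$E_h(u_h)\ge\Psi(s_h)+\frac\alpha2\|u_h-s_hg\|^2-ch,\qquad\Psi(s):=4\sqrt2\,\Big(s^2+\frac9{25}\Big)^{1/2}+8\sqrt2\,(1-s)^2 .$$

The strictly convex function $\Psi$ has its minimum at $s=\frac45$.

Conversely, the values $\frac45-\frac15\,7^{-\min\{k,\,m-1-k\}}$, $0\le k<m$, extended antiperiodically, define admissible functions that converge to $\frac45g$. By (17), their total variations converge to

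$$4\sum_{k\ge0}\frac65\,7^{-k}\Big(1+\frac1{49}\Big)^{1/2}=4\sqrt2,$$

so their energies converge to $\Psi(\frac45)$. We conclude that $s_h\to\frac45$ and $\|u_h-s_hg\|\to0$. □

**Remark 8.3.** The usual isotropic total variation with forward differences also reduces to (17) for the corresponding grid functions of $z_1-z_2$. After a reflection of $g$, the same proof shows that this finite difference method with pixelwise bounds converges to $\frac45g$ as well.
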